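# Reduced-Form Matching for Nonparametric Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine learning is good at predicting outcomes from instruments, so one would like the error of nonparametric instrumental variables (NPIV) regression to depend on this reduced-form task alone. The bound of Bruns-Smith (2025) has that form, but only after a remainder term is assumed to be nonpositive. We remove the remainder without uniformly approximating the conditional expectation operator or limiting the complexity of the structural class. Our estimator fits the reduced form to randomized outcomes, and then draws structural functions from a prior until one reproduces the fit. For any learner with at most $e^H$ possible outputs, the tail of the projected NPIV error is controlled by the tail of the learner's prediction error. With a symmetric convex first-stage class and a log-concave prior, the error is at most a constant times the sum of the approximation error for the true reduced form and $H/\sqrt n$. This holds for every structural function outside a set of small prior mass. No estimator can dispense with the exceptional set, or improve $H/\sqrt n$ when $H\le n^{1/3}$. We also determine the trade-off between this rate and the regression rate $\sqrt{H/n}$.

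## 1 Introduction

NPIV regression recovers the effect $f_0(D)$ of an endogenous treatment from the equation $\mathcal Tf_0=g_0$, where $\mathcal Tf=\mathbb E[f(D)|Z]$ and $g_0=\mathbb E[Y|Z]$ is the reduced form (Newey and Powell, 2003). Estimating $g_0$ is an ordinary prediction problem. The operator $\mathcal T$ is harder to learn, and most guarantees assume *closedness*: the first-stage class $\mathcal G$ must approximate $\mathcal Tf$ for every $f$ in the structural class $\mathcal F$. They also pay for the complexity of $\mathcal F$.

The main theorem of Bruns-Smith (2025) aims to avoid both costs. For the Two-Stage Machine Learning (2SML) estimator, it states that with probability at least $1-2\eta$,

$$\|\mathcal T(\hat f-f_0)\|_Z\le O\Big(\|\hat g-g_0\|_Z+\delta_n^b+\Delta_{\hat\phi}+\sqrt{\log(1/\eta)/n}\Big).\tag{1}$$

Here $\hat g$ is the fitted reduced form and $\delta_n^b$ is the critical radius of the features $\hat\phi$ extracted from it. The remainder $\Delta_{\hat\phi}$ is the increase in loss when the regression of $\hat f(D)$ on these features is replaced by $\mathcal T\hat f$. Assumption 5 of that paper postulates $\Delta_{\hat\phi}\le0$. Yet the remainder can be of constant order even when $g_0$ is known exactly (Proposition 1). The obstacle is that $\mathcal T\hat f$ may be hard to learn although $\mathcal Tf_0$ is easy.

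We overcome this by making $\hat f$ statistically resemble $f_0$. The analyst chooses a distribution $\pi$ on $\mathcal F$, which we call the prior. Our estimator, *Reduced-Form Matching* (RFM), approximates a draw from $\pi$ conditional on the fitted reduced form. It uses no model for the first stage or for the confounding. We prove three things.

1. **A bound with no remainder.** For any prior and any law of $(D,Z)$, Theorem 1 bounds the NPIV error by twice a quantile of the reduced-form error, for all $f_0$ outside a set of small prior mass. It covers black-box learners and the general losses allowed in (1).

2. **Explicit rates.** Let $H$ be the log covering number of $\mathcal G$. If closedness fails on prior mass at most $e^{-k}$, the stochastic error is of order $(H+k)/\sqrt{nk}$, however large $\mathcal F$ is. For symmetric convex $\mathcal G$ and log-concave $\pi$, the only approximation error in the bound is that of $g_0$ itself. The same theorem gives a guarantee for *every* $f_0$, which recovers the usual covering-number rate under weaker conditions than closedness.

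3. **Matching lower bounds.** An exceptional set is necessary. No estimator improves on $H/\sqrt{nk}$ when $k\lesssim H\le(nk^2)^{1/3}$.

These results are statistical. RFM is a different estimator from 2SML, and its running time can be exponential in $H$.

Section 2 gives the model and the earlier results, and Section 3 defines RFM. The guarantees and lower bounds are in Section 4, followed by open questions in Section 5. The appendices contain the proofs.

## 2 Problem Setup

We observe $n$ independent copies of $(Y,D,Z)$ with $|Y|\le1$. Covariates may be included in both $D$ and $Z$. The class $\mathcal F$ consists of functions of $D$ with values in $[-1,1]$, and $\pi$ is a probability distribution on $\mathcal F$. The solution of $\mathcal Tf_0=g_0$ need not be unique.

**Notation:** $\|\cdot\|_Z$ and $\|\cdot\|_D$ are the $L_2$ norms, and $\operatorname{dist}(g,\mathcal G)=\inf_{g'\in\mathcal G}\|g-g'\|_Z$. The weak metric is $\|\mathcal T(f-f')\|_Z$. All spaces are standard Borel, and all maps, including $(f,d)\mapsto f(d)$, are measurable.

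### 2.1 Previous Guarantees for NPIV

**Closedness.** For general classes, the benchmark is Dikkala et al. (2020, Theorem 1). It needs approximate closedness uniformly over $\mathcal F$, and its rate involves the critical radius of a product class built from $\mathcal F$. Kim et al. (2025) assume that $\mathcal T$ maps one Besov ball into another. The adaptive rates of Tan and Syrgkanis (2026) also involve the critical radius of the structural class. Bennett et al. (2023) replace closedness with a source condition and a correctly specified model for a dual function, and pay for both classes.

**Priors and simulation.** Kato (2013) and Kankanala (2025) put a prior on $f$ and prove quasi-posterior contraction, using a first stage that is accurate uniformly over a set of regular functions. The closest algorithmic precedent is Wang et al. (2022). They apply a black-box regression method to Gaussian process draws in order to learn instruments for a kernel structural model. For compressed sensing with a known operator, Jalal et al. (2021) show that posterior sampling is near-optimal for any prior. In our problem the operator is unknown and the noise is confounded.

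**Table 1: Guarantees in the Weak Metric**

| Result | Condition beyond approximating $g_0$ | Which $f_0$ | Stochastic error |
|---|---|---|---|
| Bruns-Smith (2025) | $\Delta_{\hat\phi}\le0$ | every | $\sqrt{H/n}$ |
| Dikkala et al. (2020) | closedness | every | $\sqrt{(H+H_{\mathcal F})/n}$ |
| Bennett et al. (2023) | source condition, dual model | minimum norm | $((H+H_{\mathcal F})/n)^{1/4}$ |
| Corollary 1 | closedness outside mass $e^{-k}$ | typical | $(H+k)/\sqrt{nk}$ |
| Corollary 2 | none on $\mathcal T$; symmetric convex $\mathcal G$, log-concave $\pi$ | typical | $H/\sqrt n$ |
| Corollary 3 | closedness outside exponentially small mass | every | $\sqrt{(H+\Lambda)/n}$ |

*Notes:* $H$ and $H_{\mathcal F}$ are the log sizes of the two classes or their covers. "Typical" means outside a set of small prior mass. The quantity $e^{-\Lambda}$ is the prior mass of a weak-metric ball around $f_0$. A uniform prior on a cover gives $\Lambda\le H_{\mathcal F}$.

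## 3 Reduced-Form Matching (RFM)

Fix $0<\rho\le1/20$. A *label* of a number $u\in[-1,1]$ is a freshly drawn random sign with mean $\rho u$, as in randomized response (Warner, 1965). The law of a sign is determined by its mean. Given $Z$, a label of $Y$ and a label of $f_0(D)$ therefore have exactly the same law, whatever the confounding.

Let $\mathcal A$ be a learner that maps instruments $Z_{1:n}$ and signs $S_{1:n}$ to an estimate of $\mathbb E[S/\rho\,|Z]$. If it is randomized, we fix its seed.

**Algorithm 1: Reduced-Form Matching**

1. **Stage 1 (Reduced Form):** Draw labels $S_i$ of $Y_i$ and compute $\hat g=\mathcal A(Z_{1:n},S_{1:n})$.
2. **Stage 2 (Matching):** Draw $f\sim\pi$ and labels $S_i^f$ of $f(D_i)$, and compute $\hat g_f=\mathcal A(Z_{1:n},S^f_{1:n})$. Repeat until $\hat g_f=\hat g$.
3. **Output:** the accepted function, $\hat f=f$.

Every sign vector has positive probability, so Stage 2 stops almost surely. Matching an auxiliary fit on simulated data is the idea of indirect inference (Gouriéroux et al., 1993), and the rejection step is that of approximate Bayesian computation (Rubin, 1984).

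If each trial used fresh treatments drawn given $Z_{1:n}$, then $\hat f$ would be an exact posterior draw. In fact all trials reuse the same treatments, which are also correlated with the errors in $Y$. The usual remedy is uniform convergence over $\mathcal F$. We use forward and reverse hypercontractivity instead, which reduces the cost of this reuse to a factor $e^{O(\rho^2H)}$ in probability.

## 4 Theoretical Guarantees

### 4.1 General Loss and First-Stage Learner

Write $m=\mathbb E[Y|Z]$. Our bounds allow any discrepancy $\|m-\mathcal Tf_0\|_Z\le b$. For the NPIV structural function we can take $b=0$.

Allowing $b>0$ covers the general setting of Bruns-Smith (2025), where $g_0=\mathcal Tf_0$ minimizes some other risk, such as the Riesz loss. Fit an estimate $\tilde g$ of $g_0$, bounded by one, on an independent sample. Then run RFM with $Y_i=\tilde g(Z_i)$. Conditional on that sample, $m=\tilde g$, so $b$ is any bound on $\|\tilde g-g_0\|_Z$.

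**Assumption 1** (Finite Description). *For each $z_{1:n}$, the map $s\mapsto\mathcal A(z_{1:n},s)$ takes at most $e^H$ values.*

This is a property of the chosen algorithm and places no restriction on the data. We measure the difficulty of the reduced form by

$$\beta_f(r)=\mathbb P\big(\|\hat g_f-\mathcal Tf\|_Z>r\big),\qquad \beta(r)=\int\beta_f(r)\,\pi(df).$$

In the NPIV model, $\beta_{f_0}(r)$ is exactly $\mathbb P(\|\hat g-g_0\|_Z>r)$ for the Stage 1 fit.

### 4.2 Convergence in the Weak Metric

**Theorem 1** (Weak Convergence of RFM). *Let Assumption 1 hold. Fix any law of $(D,Z)$, any prior $\pi$, and $r>0$. There is a function $\Gamma_r:\mathcal F\to[0,\infty)$ with*

$$\int\Gamma_r\,d\pi\le2e^{30\rho^2H}\beta(r)^{1/3}\tag{2}$$

*such that, for every conditional law of $Y\in[-1,1]$ given $(D,Z)$ and every $f\in\mathcal F$,*

$$\mathbb P\big(\|\mathcal T(\hat f-f)\|_Z>2r\big)\le\exp\big(n\rho^2\|m-\mathcal Tf\|_Z^2\big)\,\Gamma_r(f).\tag{3}$$

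For example, consider the NPIV model with $f_0\sim\pi$, $H\ge1$ and $\rho^2=1/(400H)$. Then, for all $r$,

$$\mathbb P\big(\|\mathcal T(\hat f-f_0)\|_Z>2r\big)\le3\,\mathbb P\big(\|\hat g-g_0\|_Z>r\big)^{1/3}.\tag{4}$$

Of the four terms in (1), only the first remains. The price is that $\hat g$ is fitted to noisier outcomes.

**Example (Tree Ensembles):** Consider $N$ trees with at most $l$ leaves each on $d$ features. If the splits are at sample values and the leaf values lie on a grid of $n$ points, then $H=O(Nl\log(dn))$. Thus (4) applies to greedy gradient boosting with rounded leaves, whether or not it minimizes the empirical risk.

For explicit rates, let $\mathcal N$ be a set of at most $e^H$ functions bounded by one, such as a cover of $\mathcal G$. Let $\mathcal A$ be least squares of $S_i/\rho$ on $Z_i$ over $\mathcal N$. Define

$$a_k=\min\big\{a\ge0:\ \pi\{f:\operatorname{dist}(\mathcal Tf,\mathcal N)>a\}\le e^{-k}\big\}.$$

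Closedness bounds the supremum of this distance, whereas $a_k$ is only a quantile.

**Corollary 1** (Arbitrary Priors). *Fix $k>0$ and $b\ge0$, and set $\rho^2=k/(400(H+k+nb^2))$. There is a set $\mathcal E$ with $\pi(\mathcal E)\le2e^{-k/8}$ such that the following holds. For every $f_0\in\mathcal F\setminus\mathcal E$ and every outcome with $\|m-\mathcal Tf_0\|_Z\le b$, with probability at least $1-2e^{-k/8}$,*

$$\|\mathcal T(\hat f-f_0)\|_Z\le4a_k+170\left(\frac{H+k}{\sqrt{nk}}+b\sqrt{1+H/k}\right).\tag{5}$$

At $k=H$ and $b=0$, the bound is $4a_H+340\sqrt{H/n}$. This is the reduced-form regression rate, even when $\mathcal F$ has infinite entropy.

Convexity lets us replace the quantile by the approximation error at the truth. Call $\pi$ *log-concave* if its images under continuous linear maps $L_2(D)\to\mathbb R^j$ are log-concave. Series priors with independent uniform coefficients are an example.

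**Corollary 2** (Only the True Reduced Form). *Let $\pi$ be log-concave. Let $\mathcal G$ be convex and symmetric, with a known $\epsilon$-cover in $\|\cdot\|_Z$ of size at most $e^H$. For $\eta\in(0,1)$, RFM can be tuned so that, for every $f_0$ outside a set of prior mass $\eta$, with probability at least $1-\eta$,*

$$\|\mathcal T(\hat f-f_0)\|_Z\le C_\eta\left(\operatorname{dist}(g_0,\mathcal G)+\epsilon+\frac{1+H}{\sqrt n}+b\sqrt{1+H}\right),\tag{6}$$

*where $C_\eta=O(\eta^{-1}\log(4/\eta))$.*

*If $b=0$ and such covers exist with $H=O(\epsilon^{-p})$ at all scales, RFM can be tuned to have weak error $O_{\mathbb P}(n^{-1/(2+2p)}\log^2n)$ for $\pi$-almost every $f_0$ whose reduced form lies in $\mathcal G$.*

Corollary 2 assumes nothing about $\mathcal T$. The next result has no exceptional set. It uses a prior-mass condition of the kind in Ghosal et al. (2000), imposed only in the weak metric.

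**Corollary 3** (Every Structural Function). *Set $\rho=1/20$. Let $f_0$ satisfy $\|m-\mathcal Tf_0\|_Z\le b$ and $\pi\{f:\|\mathcal T(f-f_0)\|_Z\le s\}\ge e^{-\Lambda}$. Put*

$$k=H+3\Lambda+n(b+s)^2+3\log(3/\eta).$$

*Then $\|\mathcal T(\hat f-f_0)\|_Z\le4a_k+242\sqrt{k/n}$ with probability at least $1-\eta$.*

**Remark 1.** Take $\pi$ uniform on an $s$-cover of $\mathcal F$ and assume closedness. Corollary 3 then gives the covering-number rate of Dikkala et al. (2020) in Table 1. In general, it lets closedness fail on mass $e^{-k}$, and it does not charge for differences between functions that $\mathcal T$ smooths away.

### 4.3 Lower Bounds

First, no estimator satisfies (1) without its remainder at every $f_0$.

**Proposition 1** (An Exceptional Set Is Necessary). *For each $n$ there are line segments $\mathcal F$ and $\mathcal G$, and a known $g_0\in\mathcal G$, with the following property. Every estimator has weak error at least $1/12$, with probability at least $2/5$, under some NPIV law with $f_0\in\mathcal F$ and reduced form $g_0$.*

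Second, the slower rate caused by the noisy labels cannot be avoided by other methods.

**Theorem 2** (Sharpness). *For every $C_0\ge1$ there is $c>0$ such that the following holds. Let $n,k$ be positive integers and let $k/c\le H\le(nk^2)^{1/3}$. There are a convex class $\mathcal F$, a log-concave prior $\pi$, and a set $\mathcal N$ with $|\mathcal N|\le e^H$, such that every estimator satisfies*

$$\int\mathbb P_{f_0}\left(\|\mathcal T(\hat f-f_0)\|_Z\ge C_0a_k+c\frac{H}{\sqrt{nk}}\right)\pi(df_0)\ge\frac1{10}$$

*for some law of $(D,Z)$ and outcomes $Y\in\{\pm1\}$ with $\mathbb E_{f_0}[Y|Z]=\mathcal Tf_0$. The estimator may return any function of $D$.*

In this range, the stochastic term in (5) is therefore optimal in $n$, $H$ and $k$ jointly, however large a constant multiplies $a_k$. The same construction shows that $H/\sqrt n$ is optimal in (6) for $\eta<0.04$ and $H\le n^{1/3}$.

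### 4.4 Convergence in Other Metrics

The same estimator competes, in any seminorm, with an oracle that knows $\mathcal T$ and inverts the fitted reduced form.

**Proposition 2.** *Let $\|\cdot\|_*$ be a seminorm on functions of $D$. Let $\Psi$ map reduced-form fits to functions of $D$, possibly using the law of $(D,Z)$. Theorem 1 holds with $\|\hat f-f\|_*$ as the error in (3) and with $\beta_f(r)=\mathbb P(\|\Psi(\hat g_f)-f\|_*>r)$.*

For instance, let $\mathcal F_0\subseteq\mathcal F$ and

$$\omega(\delta)=\sup\{\|f-f'\|_D:\ f,f'\in\mathcal F_0,\ \|\mathcal T(f-f')\|_Z\le\delta\}.$$

The oracle that picks any $f\in\mathcal F_0$ with $\|\mathcal Tf-\hat g\|_Z\le r$ has strong error at most $\omega(2r)$, unless $f_0\notin\mathcal F_0$ or $\|\hat g-g_0\|_Z>r$. Ill-posedness therefore needs to be controlled only on a set of high prior mass.

## 5 Conclusion

For typical structural functions, the reduced form alone controls the NPIV error, with no assumption on the fitted solution. In the range of Theorem 2, the exact price of dropping that assumption is a factor $\sqrt H$ in the stochastic error.

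Several questions remain. We have no efficient implementation of Stage 2. Our lower bound uses a positive approximation error, so it does not settle the best rate under exact specification. It also leaves open the range $H^3>nk^2$ and the best factor multiplying $b$.

## A Details for the Upper Bounds

### A.1 Decoupling Lemma

The following is a version of forward and reverse hypercontractivity (Bonami, 1970; Borell, 1982; Mossel et al., 2013). We prove the form we need by the standard two-function induction (O'Donnell, 2014). Write $\|G\|_p=(\mathbb EG^p)^{1/p}$ and $\theta=20\rho^2\le1/20$.

**Lemma 1.** *Let $(X_i,S_i)$, $i\le n$, be independent pairs with $S_i\in\{\pm1\}$ and $|\mathbb E[S_i|X_i]|\le\rho$. For bounded nonnegative $F=F(S)$ and $G=G(X)$,*

$$\|F\|_{1/(1+\theta)}\|G\|_{2/3}\le\mathbb E[FG]\le\|F\|_{1/(1-\theta)}\|G\|_{4/3}.$$

*Proof.* Let $n=1$ and normalize $\mathbb EF=1$, so that $F=1+c(S-\mathbb ES)$. Nonnegativity gives $|c|\le1/(1-\rho)$, and hence $F\le2.2$. Let $V=\operatorname{Var}F=c^2(1-(\mathbb ES)^2)$ and $w=\mathbb E[F|X]-1$. Then $\mathbb Ew=0$, $|w|\le2/19$, and

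$$\mathbb Ew^2\le c^2\big(\rho^2-(\mathbb ES)^2\big)\le\rho^2V.$$

Taylor's theorem gives $\mathbb E(1+w)^4\le1+8\rho^2V$ and $\mathbb E(1+w)^{-2}\le1+6\rho^2V$. Therefore

$$\|1+w\|_4\le1+2\rho^2V,\qquad\|1+w\|_{-2}\ge1-3\rho^2V.$$

For $p=1/(1\pm\theta)$ and $0<x\le2.2$ we have $x^{p-2}\ge2/5$. If $p=1/(1-\theta)$, Taylor's theorem yields

$$\mathbb EF^p\ge1+p(p-1)V/5\ge1+4p\rho^2V\ge(1+2\rho^2V)^p.$$

If $p=1/(1+\theta)$, then $p(1-p)\ge18\rho^2$, and it yields

$$\|F\|_p\le\mathbb EF^p\le1-p(1-p)V/5\le1-3\rho^2V.$$

Since $\mathbb E[FG]=\mathbb E[(1+w)G]$, Hölder's inequality with exponents $(4,4/3)$ and its reverse with exponents $(-2,2/3)$ prove the case $n=1$.

For general $n$, apply this case to the last pair with the others fixed. The resulting norms are nonnegative functions of $S_{1:n-1}$ and of $X_{1:n-1}$, to which the induction hypothesis applies. □

### A.2 Proof of Theorem 1 and Proposition 2

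Let $B_g=\{f:\|\mathcal Tf-g\|_Z>r\}$. For Proposition 2, use $B_g=\{f:\|f-\Psi(g)\|_*>r\}$ instead. In both cases, an error above $2r$ implies $f\in B_{\hat g}$ or $\hat f\in B_{\hat g}$.

Condition on $\mathbf Z=Z_{1:n}$. Sums over $g$ run over the at most $e^H$ possible outputs. Define

$$\tilde p(g)=\mathbb P(\hat g=g|\mathbf Z),\qquad p_f(g)=\mathbb P(\hat g_f=g|\mathbf Z),\qquad\bar p(g)=\int p_f(g)\,\pi(df),$$

all of which are positive. Let $q_f(g)=\mathbb P(\hat g_f=g|\mathbf Z,D_{1:n})$. Given the data and $\hat g=g$, Stage 2 returns an element of $B_g$ with probability

$$K_g=\frac{\int_{B_g}q_f(g)\,\pi(df)}{\int q_f(g)\,\pi(df)}\in[0,1].$$

For fixed $\mathbf Z$, this is a function of $D_{1:n}$ alone. Set $\kappa_g=\|K_g\|_{2/3}$, with the norm taken conditionally on $\mathbf Z$, and define

$$\Gamma_r(f)=\beta_f(r)^{1/2}+\Big(\mathbb E\sum_gp_f(g)^{1-2\theta}\kappa_g\Big)^{1/2}.$$

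This function does not involve the law of $Y$.

**Proof of (2).** Let $b_g=\int_{B_g}p_f(g)\,\pi(df)$. Then $\sum_gb_g\le1$ and $\mathbb E\sum_gb_g=\beta(r)$. Apply the lower bound of Lemma 1 to the pairs $(D_i,S_i^f)$, followed by Jensen's inequality:

$$b_g=\int\mathbb E\big[\mathbf 1\{\hat g_f=g\}K_g\,\big|\,\mathbf Z\big]\pi(df)\ge\kappa_g\int p_f(g)^{1+\theta}\pi(df)\ge\kappa_g\,\bar p(g)^{1+\theta}.$$

Let $u=(1-2\theta)/(1+\theta)$, so that $2/3\le u\le1$ and $1-u\le3\theta$. By concavity and $\kappa_g\le1$,

$$\int\sum_gp_f(g)^{1-2\theta}\kappa_g\,\pi(df)\le\sum_g\bar p(g)^{1-2\theta}\kappa_g\le\sum_gb_g^u\le e^{3\theta H}\Big(\sum_gb_g\Big)^{2/3}.$$

Taking expectations and using Jensen's inequality gives

$$\int\Gamma_r\,d\pi\le\beta(r)^{1/2}+e^{3\theta H/2}\beta(r)^{1/3},$$

which implies (2).

**Proof of (3).** Given $\mathbf Z$, the vectors $S$ and $S^f$ each have independent coordinates, with means $\rho m(Z_i)$ and $\rho\mathcal Tf(Z_i)$ respectively. Data processing for the $\chi^2$ divergence gives

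$$1\le\chi_f:=\sum_g\frac{\tilde p(g)^2}{p_f(g)}\le\prod_{i=1}^n\Big(1+\frac{\rho^2(m-\mathcal Tf)^2(Z_i)}{1-\rho^2}\Big).$$

Hence $(\mathbb E\chi_f)^{1/2}\le\exp(n\rho^2\|m-\mathcal Tf\|_Z^2)$. By Cauchy–Schwarz,

$$\mathbb P(f\in B_{\hat g})\le(\mathbb E\chi_f)^{1/2}\beta_f(r)^{1/2}.\tag{7}$$

Next apply the upper bound of Lemma 1 to the pairs $(D_i,S_i)$. Its hypothesis holds under arbitrary confounding, because $|Y_i|\le1$. Since $K_g\le1$, we have $\|K_g\|_{4/3}\le\kappa_g^{1/2}$. Thus

$$\begin{aligned}\mathbb P(\hat f\in B_{\hat g}|\mathbf Z)&=\sum_g\mathbb E\big[\mathbf 1\{\hat g=g\}K_g\,\big|\,\mathbf Z\big]\le\sum_g\tilde p(g)^{1-\theta}\kappa_g^{1/2}\\&\le\Big(\sum_gp_f(g)\Big(\frac{\tilde p(g)}{p_f(g)}\Big)^{2-2\theta}\Big)^{1/2}\Big(\sum_gp_f(g)^{1-2\theta}\kappa_g\Big)^{1/2}.\end{aligned}$$

The first sum on the last line is at most $\chi_f^{1-\theta}\le\chi_f$. Average over $\mathbf Z$ using Cauchy–Schwarz, and add (7), to obtain (3). □

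### A.3 Proofs of the Corollaries

We use a standard bound for least squares over a finite class.

**Lemma 2.** *If $\operatorname{dist}(\mathcal Tf,\mathcal N)\le a$, then $\beta_f(r)\le\exp\{H-n\rho^2(r^2-4a^2)/18\}$.*

*Proof.* Let $h=\mathcal Tf$, $\lambda=\rho^2/4$, and $\xi_g=(S^f/\rho-g(Z))^2-(S^f/\rho-h(Z))^2$. Hoeffding's lemma gives

$$\mathbb E[e^{\pm\lambda\xi_g}|Z]\le\exp\{(\pm\lambda+\rho^2/8)(g-h)^2(Z)\}.$$

Since $\rho^2(g-h)^2\le1/100$, averaging over $Z$ yields

$$\mathbb Ee^{-\lambda\xi_g}\le e^{-\rho^2\|g-h\|_Z^2/9},\qquad\mathbb Ee^{\lambda\xi_g}\le e^{4\rho^2\|g-h\|_Z^2/9}.$$

Let $g^*\in\mathcal N$ be closest to $h$. If $g$ is selected, then $\sum_i(\xi_{g^*,i}-\xi_{g,i})\ge0$. Markov's inequality with exponent $\lambda/2$ and Cauchy–Schwarz bound the probability of this by $\exp\{n\rho^2(4a^2-\|g-h\|_Z^2)/18\}$. Sum over those $g$ with $\|g-h\|_Z>r$. □

Choose $r^2=4a_k^2+18(H+k)/(n\rho^2)$. Lemma 2 gives $\beta(r)\le2e^{-k}$, so by (2),

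$$\int\Gamma_r\,d\pi\le3e^{30\rho^2H-k/3}.\tag{8}$$

**Proof of Corollary 1.** The choice of $\rho$ gives $30\rho^2H+n\rho^2b^2\le3k/40$. By (8), $e^{n\rho^2b^2}\int\Gamma_r\,d\pi\le4e^{-k/4}$. Let

$$\mathcal E=\{f:e^{n\rho^2b^2}\Gamma_r(f)>2e^{-k/8}\}.$$

Markov's inequality bounds $\pi(\mathcal E)$, and (3) bounds the failure probability outside $\mathcal E$. Finally, $2r$ is at most the right side of (5), because $2\sqrt{18\cdot400}<170$. □

**Proof of Corollary 2.** We use the inequality of Lovász and Simonovits (1993); see also Guédon (1999). For a log-concave probability measure $\pi$ on $\mathbb R^j$, a closed symmetric convex set $K$, and $t\ge1$,

$$1-\pi(tK)\le(1-\pi(K))^{(t+1)/2}.\tag{9}$$

It extends to $L_2(D)$ by monotone limits, because every such set there is a countable intersection of symmetric slabs.

Set $k=8\log(4/\eta)$ and $t=4k/\eta$. Form $\mathcal N$ by multiplying the cover by $t$ and clipping to $[-1,1]$. Clipping cannot increase the distance to any $\mathcal Tf$ with $f\in\mathcal F$.

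Let $a(f)=\operatorname{dist}(\mathcal Tf,\mathcal G)$, and let $a_*$ be the smallest number with $\pi\{a(f)\le a_*\}\ge\eta/2$. The set $K=\{f\in L_2(D):a(f)\le a_*\}$ is closed, symmetric and convex. By (9), $1-\pi(tK)\le e^{-\eta t/4}=e^{-k}$. Hence $a_k\le t(a_*+\epsilon)$.

Also, $a(f_0)\ge a_*$ outside a set of mass at most $\eta/2$. Add this set to $\mathcal E$ in Corollary 1 to obtain (6).

For the last claim, take $K=\{f:a(f)=0\}$. If $\pi(K)=0$, there is nothing to prove. Otherwise use $k=16\log n$, $t=\log^2n$ and $\epsilon=n^{-1/(2+2p)}$. For large $n$, (9) gives $a_k\le t\epsilon$, so (5) has the stated order. The exceptional sets have mass at most $2n^{-2}$. By Borel–Cantelli, almost every $f_0$ lies in only finitely many of them. □

**Proof of Corollary 3.** Some $f$ with $\|\mathcal T(f-f_0)\|_Z\le s$ satisfies $\Gamma_r(f)\le e^\Lambda\int\Gamma_r\,d\pi$. By (3) and (8), the error at $f_0$ exceeds $2r+s$ with probability at most

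$$3\exp\{n(b+s)^2/400+\Lambda+3H/40-k/3\}\le\eta.$$

Since $H\le k$ and $ns^2\le k$, we have $2r+s\le4a_k+242\sqrt{k/n}$. □

## B Details for the Lower Bounds

Both proofs use the standard device of hiding signs in a variable whose values rarely repeat. Let $W$ be uniform on $\{\pm1,\dots,\pm M\}$ with $M=100n^2$. Let $\tau$ be a uniformly random odd function from this set to $\{\pm1\}$. With probability at least $0.99$ the $|W_i|$ are distinct, and then the $\tau(W_i)$ are independent uniform signs.

Suppose the conditional law of an observation given $Z$ is affine in $\tau(W)$. The law of the sample, averaged over $\tau$, is then within total variation $0.01$ of the law obtained by setting $\tau=0$.

### B.1 Proof of Proposition 1

Let $Z=(U,W)$, where $U$ is an independent uniform sign, and let $Y=U/4$. Let $D=(j,u)$, where $j$ is uniform on $\{1,2\}$ and independent of $Z$. For an unknown $j_0\in\{1,2\}$, the sign $u$ has conditional mean

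$$\mathbb E[u|j,Z]=\tfrac12U+\tfrac12\tau(W)\mathbf 1\{j\ne j_0\}.$$

Let $\mathcal F$ be the segment joining $u\mathbf 1\{j=1\}$ and $u\mathbf 1\{j=2\}$, and let $\mathcal G=\{cU:|c|\le1\}$. Then $f_0=u\mathbf 1\{j=j_0\}$ satisfies $\mathcal Tf_0=U/4$.

Any estimate has the form $\hat f(j,u)=c_j+uv_j$. By orthogonality of $1$, $U$ and $\tau(W)$,

$$16\|\mathcal T(\hat f-f_0)\|_Z^2\ge(v_1+v_2-1)^2+v_{3-j_0}^2.$$

The right side is at least $1/9$ for at least one value of $j_0$. When $\tau=0$, the law of the data does not depend on $j_0$. The error is therefore at least $1/12$ with average probability at least $0.49$, and some $(j_0,\tau)$ attains this average. □

### B.2 Proof of Theorem 2

The reduced form will reveal the coefficients of $f_0$ only up to a shift of unknown sign along an unknown direction $\sigma$. A hidden instrument penalizes error along $\sigma$. Typical structural functions have a small component in that direction, but an estimator that fits the reduced form inherits the shift.

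**Construction.** Let $t=\lceil2400C_0\rceil$ and $d=\lfloor H/(k\log(4t+1))\rfloor$. For small enough $c$ we have $d\ge6400t^2$. Put

$$\mu=\frac t{\sqrt d},\qquad\alpha=\frac{d\sqrt{k/n}}{2\cdot10^4t^3},\qquad A=\frac{8\alpha}\mu,\qquad\gamma=2\alpha\mu.$$

Since $d\le H/k$ and $H^3\le nk^2$, we have $A\le1$. Hence $\alpha\le1/8$ and $\gamma\le1$.

The instrument $Z=(I,J,U,W)$ has independent uniform coordinates, with $I\in[k]$, $J\in[d]$ and $U\in\{\pm1\}$. The treatment is $D=(I,j,u)$, with $j\in\{0,\dots,d\}$ and $u\in\{\pm1\}$. The class $\mathcal F$ consists of the functions

$$f(i,0,u)=u\lambda_i,\qquad f(i,j,u)=Au\,\xi_{ij}\quad(j\ge1),$$

with all coefficients in $[-1,1]$. Under $\pi$ the coefficients are independent. Each $\lambda_i$ is uniform, and each $\xi_{ij}$ has density $\varphi(x)=\frac{15}{16}(1-x^2)_+^2$. This prior is log-concave.

The laws are indexed by $\tau$ and by $\sigma\in\{\pm1\}^{k\times d}$. Let $p(j,u|Z)$ be the following mixture:

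- with probability $1/2$, set $j=0$ and draw $u$ with mean $\gamma U\sigma_{IJ}$;
- with probability $\mu/8$, set $(j,u)=(J,U)$;
- otherwise, draw $(j,u)$ uniformly from $[d]\times\{\pm1\}$.

Let $\nu(0,u)=0$ and $\nu(j,u)=u\sigma_{Ij}/(16d)$ for $j\ge1$, so that $|\nu|\le p/3$. For $f_0$ with coefficients $(\xi,\lambda)$, define

$$x_i=\xi_i+\mu\lambda_i\sigma_i\in\mathbb R^d,\qquad v=\alpha Ux_{IJ},\qquad h=\frac{\alpha\langle\xi_I,\sigma_I\rangle}{\mu d},$$

and, for $y=\pm1$,

$$\mathbb P(Y=y,j,u\,|Z)=\tfrac12\Big[\big(1+y(v+\tau(W)h)\big)p(j,u|Z)+\tau(W)\nu(j,u)\Big].$$

This is a probability law, because $|v|\le1/4$ and $|h|\le1/8$. It is affine in $\tau(W)$. The treatment has conditional law $p+\tau\nu$, which does not depend on $f_0$. Direct calculation gives

$$\mathcal Tf_0=v+\tau(W)h=\mathbb E[Y|Z].$$

**Approximation error.** Let $\mathcal N$ consist of the functions $\alpha Uy_{IJ}$ with all $y_{ij}\in t^{-1}\mathbb Z\cap[-2,2]$. Then $|\mathcal N|=(4t+1)^{kd}\le e^H$, and $v$ is within $\alpha/(2t)$ of $\mathcal N$.

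Under $\pi$, the variables $G_i=\langle\xi_i,\sigma_i\rangle/\sqrt d$ are independent and 1-subgaussian, so $\mathbb Ee^{G_i^2/4}\le\sqrt2$. It follows that $\pi\{\sum_iG_i^2>6k\}\le e^{-k}$. Since $\|h\|_Z^2=(\alpha/t)^2k^{-1}\sum_iG_i^2$, every $(\sigma,\tau)$ satisfies

$$a_k\le(\sqrt6+\tfrac12)\alpha/t\le3\alpha/t.\tag{10}$$

**The error of an arbitrary estimate.** Split $\hat f$ into its even and odd parts in $u$. The image of the even part under $\mathcal T$ depends only on $(I,J)$. It is therefore orthogonal to the terms containing $U$ or $\tau(W)$. The odd part has unrestricted coefficients $(\hat\xi,\hat\lambda)$. With $e_i=\hat\xi_i-x_i$ and Euclidean norms,

$$\|\mathcal T(\hat f-f_0)\|_Z^2\ge\frac{\alpha^2}k\sum_{i=1}^kE_i,\qquad E_i=\frac{\|e_i+\mu\hat\lambda_i\sigma_i\|^2}d+\Big(\frac{\langle e_i,\sigma_i\rangle}{\mu d}+\lambda_i\Big)^2.\tag{11}$$

The $E_i$ involve $\tau$ only through the data. Draw $\sigma$ uniformly and $f_0\sim\pi$, and generate the data with $\tau=0$. We show that

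$$\mathbb P(E_i\ge10^{-4})\ge1/5\quad\text{for each }i.\tag{12}$$

**Step 1: a more informative experiment.** The instruments and the treatment indices $j$ are independent of $(\sigma,f_0)$. Given them, the data depend on $(\sigma,f_0)$ only through $x$ and through the signs $u$ of the observations with $j=0$.

Suppose a cell $(I,J)$ contains $N$ such observations. Their laws under $\sigma_{IJ}=\pm1$ have Hellinger affinity $(1-\gamma^2)^{N/2}$, and so total variation at most $\gamma\sqrt N$. Splitting off the common part of the two laws shows that these signs can be simulated if $\sigma_{IJ}$ is revealed with probability equal to that total variation.

Fix a block $i$ and drop its index. We may thus give the estimator $x$, $|\lambda|$, a random set $R\subseteq[d]$, and $\sigma_R$. The set $R$ is independent of $(\sigma,f_0)$, and it contains each coordinate with probability at most

$$q=\gamma\sqrt{n/(kd)}=10^{-4}t^{-2}.$$

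Let $\mathcal O$ denote this information, together with the instruments, the treatment indices, the other blocks and all auxiliary randomness. Then $e$ and $\hat\lambda$ are functions of $\mathcal O$.

**Step 2: the sign of $\lambda$ is hidden.** Let $s=\operatorname{sign}\lambda$ and $\zeta=s\sigma$, so that $x=\xi+\mu|\lambda|\zeta$. Given $(x,|\lambda|,s)$, the $\zeta_j$ are independent with means

$$\psi_j=\frac{\varphi_+(x_j)-\varphi_-(x_j)}{\varphi_+(x_j)+\varphi_-(x_j)},\qquad\varphi_\pm(x)=\varphi(x\mp\mu|\lambda|).$$

Since $\int((\sqrt\varphi)')^2=5/2$,

$$\mathbb E\psi_j^2\le\mathbb E\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2\le10\mu^2.$$

Let $\mathbb P'$ be the law of $(\mathcal O,s,\zeta_{R^c})$ when $\sigma_R$ is replaced by fresh uniform signs. The Kullback–Leibler divergence of the original law from $\mathbb P'$ is at most $\mathbb E\sum_{j\in R}\psi_j^2\le10qt^2$. By Pinsker's inequality, their total variation distance is below $0.023$.

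The quantity $E$ is a function of $(\mathcal O,s,\zeta_{R^c})$. Under $\mathbb P'$, the sign $s$ is uniform and independent of $(\mathcal O,\zeta_{R^c})$.

**Step 3: one term of $E$ is large.** Let $Q=\sum_{j\notin R}e_j\zeta_j$. Then $\mathbb E'[Q^2|\mathcal O]\le\|e\|^2(1+\|\psi\|^2)$ and $\mathbb E'\|\psi\|^2\le10t^2$. Consider

$$\Omega=\{|Q|\le20t\|e\|,\ \ |R|\le d/16,\ \ |\lambda|\ge1/2\}.$$

This event does not involve $s$. By Markov's inequality, $\mathbb P'(\Omega)\ge\frac12-\frac{11}{400}-16q\ge0.47$. On $\Omega$ there are two cases.

*Case 1: $\|e\|>\sqrt d/80$.* Here $|\langle e,\sigma\rangle|\le\|e\|(\sqrt{|R|}+20t)\le\|e\|\sqrt d/2$. Minimizing the first term of $E$ over $\hat\lambda$ gives $E\ge3\|e\|^2/(4d)\ge10^{-4}$.

*Case 2: $\|e\|\le\sqrt d/80$.* Here $|Q|/(\mu d)\le1/4$, and

$$\frac{\langle e,\sigma\rangle}{\mu d}+\lambda=\frac{\sum_{j\in R}e_j\sigma_j}{\mu d}+s\Big(\frac Q{\mu d}+|\lambda|\Big).$$

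The coefficient of $s$ is at least $1/4$, so $E\ge1/16$ for at least one value of $s$.

Thus $\mathbb P'(E\ge10^{-4})\ge0.235$, and Step 2 gives (12).

**Completing the proof.** By (12), the fraction of blocks with $E_i\ge10^{-4}$ has mean at least $1/5$. It is therefore at least $1/10$ with probability at least $1/9$. Restoring the random $\tau$ costs at most $0.01$. By (11), some $(\sigma,\tau)$ then satisfies

$$\int\mathbb P_{f_0}\big(\|\mathcal T(\hat f-f_0)\|_Z\ge\alpha/400\big)\,\pi(df_0)\ge1/10.$$

By (10), $C_0a_k\le\alpha/800$. Since $d\ge H/(2k\log(4t+1))$, we also have $cH/\sqrt{nk}\le\alpha/800$ for small enough $c$. This proves the theorem. □

**Sharpness of (6).** Take $k=4$, $\mathcal G=\operatorname{conv}\mathcal N$ and $\epsilon=\alpha/(2t)$. The argument for (10) gives $\operatorname{dist}(g_0,\mathcal G)+\epsilon\le3\alpha/t$ outside prior mass $e^{-4}$.

Suppose (6) held with any fixed constant $C_0$ on these two terms and a sufficiently small constant on $H/\sqrt n$. The error would then be below $\alpha/400$ except with average probability $2\eta+e^{-4}$. For $\eta<0.04$ this is less than $1/10$, contradicting the last display.
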